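# Finite Reformulations of Wasserstein Distributionally Robust Inverse Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse multiobjective optimization estimates the parameters of a multiobjective decision model from observed decisions. Dong and Zeng introduced a Wasserstein distributionally robust version, WRO-IMOP, and proved it equivalent to a semi-infinite program. However, checking feasibility in that program still requires a nonconvex maximization over the whole observation space. We replace it by two finite programs.

The first is exact for every compact support built from balls and halfspaces. For a ball and $K$ sampled weights, it has $O(2^K)$ constraints per observation in every dimension. The second has $J+1$ constraints per observation and is convex once the model parameter is fixed. If the support is a ball and the sampled Pareto points lie in a hyperplane, it is a second-order cone program whose value is within a factor $1+9/J^2$ of the worst-case loss. This factor does not depend on the dimension, the data or the Wasserstein radius. Finally, we show that the exponential dependence on $K$ is unavoidable under the exponential time hypothesis, and that the exponent $2$ is optimal under its strong version.

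## 1 Introduction

Decisions made by different people often reflect different trade-offs among the same criteria. Investors, for example, may agree on expected returns and still differ in their attitude to risk. Inverse multiobjective optimization treats such decisions as noisy Pareto optimal solutions of one model and estimates its parameter $\theta$.

When observations are few, the estimate can generalize poorly. Dong and Zeng [1] therefore minimize the largest expected loss over a 1-Wasserstein ball around the data. Their main theorem rewrites this problem with one constraint for each observation and each point of the support $\mathcal Y\subset\mathbb R^n$. Their cutting-plane method reaches tolerance $\delta$ within $(1+C/\delta)^{n_\theta+N+1}$ iterations. Here $N$ is the sample size, $n_\theta$ is the dimension of $\theta$, and $C$ depends on the instance. Each iteration solves a mixed-integer program and $N$ global maximization problems over $\mathcal Y$.

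The loss is a minimum of squared distances, which is in general neither convex nor concave. The standard finite reductions thus do not apply. In this paper we show that the continuum of constraints can nevertheless be removed, and we determine the cost of removing it.

### 1.1 Related Work

Our starting point is [1], which builds on Luo and Mehrotra [2]. Mohajerin Esfahani and Kuhn [3] give finite convex reformulations for maxima of finitely many concave losses, and for convex losses on an unrestricted support. The survey [4] covers later reformulations and cutting-plane methods.

The closest later work is by Malik, Kargin and Hassibi [5], on robust $K$-means. They obtain a finite formulation for the same loss with the 2-Wasserstein distance and support $\mathbb R^n$. There the quadratic transport penalty makes the inner problem concave. We borrow their minimax step and its soft assignment variables. The linear penalty of WRO-IMOP gives no such concavity, and we know of no earlier finite reformulation for it.

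For a very large radius, the worst-case loss becomes the maximin dispersion problem. Haines et al. [6] and Wang and Xia [7] study its convex relaxations, and Li, Xia and Xu [8] study polyhedral domains. Wang and Xia show that dispersion on a ball is NP-hard and that their relaxation is tight when $K\le n$. Our Lemma 2(b) adapts their tightness argument.

Several other ingredients are classical.

- Bienstock and Michalka [9] enumerate faces to optimize a quadratic under ball and linear constraints. Theorem 1 follows this strategy for a nonquadratic objective.
- Writing a distance as a minimum of quadratics is the device behind Weiszfeld's algorithm.
- Vavasis [10] uses $O(\eta^{-1/2})$ pieces per nonconvex direction to reach accuracy $\eta$ in quadratic programming.
- Our lower bound draws on the hardness of one negative eigenvalue [11], the Klee–Minty cube, and the folding approximation of the square function used by Yarotsky [12].

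### 1.2 Contributions

- We strengthen the main theorem of [1] from a semi-infinite equivalence to an explicit finite one, for balls, polytopes and their unions and intersections (Theorem 1). The perturbation assumption of [1] is not needed.
- We give a formulation with $N(J+1)$ constraints and no binary assignment variables. On every compact support, multiplying a feasible solution by $1+9/J^2$ satisfies all the semi-infinite constraints. On a ball this factor is the entire error whenever $K\le n$ or the decision model has a linear equality constraint (Theorem 2).
- For a ball and $K\le n$, we compute the worst-case loss to relative error $\eta$ in time $\eta^{-1/2}$ times a polynomial, and prove a matching conditional lower bound (Theorem 4).

Minimization over $\theta$ remains nonconvex. Our algorithm for it is exponential in $n_\theta$, but not in $N$ (Theorem 3).

## 2 Problem setting

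We write $[K]=\{1,\dots,K\}$ and let $\mathscr W_K$ be the probability simplex in $\mathbb R^K$. Norms are Euclidean, and $P_U$ is the orthogonal projection onto a linear subspace $U$.

### 2.1 Multiobjective decision making problem

For $\theta\in\Theta\subseteq\mathbb R^{n_\theta}$, a decision maker minimizes $\mathbf f(x,\theta)=(f_1(x,\theta),\dots,f_p(x,\theta))$ over $X(\theta)\subseteq\mathbb R^n$. The Pareto set is sampled by fixing $w_1,\dots,w_K\in\mathscr W_p$ and solving

$$\min\{w_k^T\mathbf f(x,\theta):x\in X(\theta)\}.\tag{WP}$$

### 2.2 Inverse multiobjective optimization

The learner observes $y_1,\dots,y_N\in\mathcal Y$.

**Assumption 1.** Each problem (WP) has a unique solution $x_k=x_k(\theta)$. The support $\mathcal Y$ is compact and has more than one point.

The convexity and compactness assumptions of [1] imply uniqueness. Their surrogate loss is

$$l_K(y,\theta)=\min_{k\in[K]}\|y-x_k(\theta)\|^2.$$

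We put the origin at the center of the smallest ball containing $\mathcal Y$, and call its radius $R$. Thus $\mathcal Y$ has diameter at most $2R$, and

$$\max_{y\in\mathcal Y}\|y-x\|\ge R\quad\text{for every }x\in\mathbb R^n.\tag{1}$$

### 2.3 Wasserstein ambiguity set

Let $\widehat P_N$ be the empirical distribution. Let $\mathcal W(Q,P)$ be the least value of $\mathbb E\|y-y'\|$ over couplings of two distributions $Q,P$ on $\mathcal Y$. For $\epsilon>0$, the problem of [1] is

$$\min_{\theta\in\Theta}\Phi(\theta),\qquad \Phi(\theta)=\sup_{Q:\ \mathcal W(Q,\widehat P_N)\le\epsilon}\mathbb E_{y\sim Q}\,l_K(y,\theta).\tag{WRO-IMOP}$$

Strong duality holds for every continuous loss on a compact support [13, Theorem 1]. For each $\theta$ it gives

$$\Phi(\theta)=\min_{v\ge0,\ s\in\mathbb R^N}\Big\{\epsilon v+\frac1N\sum_i s_i:\ l_K(y,\theta)-v\|y-y_i\|\le s_i\quad\forall y\in\mathcal Y,\ i\in[N]\Big\}.\tag{SIP}$$

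Up to redundant bounds on $(v,s)$, minimizing (SIP) over $\theta$ is the reformulation of [1].

## 3 Wasserstein distributionally robust IMOP in finite form

We first derive the two reformulations, then give an algorithm, and then prove lower bounds. Proofs of the lemmas are in Appendix B.

### 3.1 Finite reformulations

**Definition.** The support has *complexity $m$* if membership in $\mathcal Y$ is determined by the signs ($-$, $0$ or $+$) of $m$ functions

$$q_t(y)=\alpha_t\|y\|^2+b_t^Ty+c_t,\qquad t\in[m].$$

A ball has complexity $1$. A set formed from $m$ balls and halfspaces by unions and intersections has complexity $m$.

For $\emptyset\ne S\subseteq[K]$ and $T\subseteq[m]$, let

$$M_{S,T}=\{y\in\mathbb R^n:\ \|y-x_k\|=\|y-x_{k'}\|\ \ \forall k,k'\in S,\quad q_t(y)=0\ \ \forall t\in T\}.$$

The equidistance conditions are linear. If some $\alpha_t\ne0$ with $t\in T$, that equation eliminates $\|y\|^2$ from the others. So a nonempty $M_{S,T}$ is an affine subspace, possibly a point, or a sphere in an affine subspace.

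Given such a set $M$, points $x,\hat y$ and a number $v\ge0$, we define a set $\mathcal C(M,x,\hat y,v)\subseteq M$ of at most six *candidates*.

**Affine case.** Write $M=o+U$, where $o$ is the projection of $\hat y$ onto $M$, and put $a=P_U(o-x)$. If $a=0$, the only candidate is $o$. Otherwise the candidates are $o+ta$ for the real roots $t$ of

$$4(t+1)^2\big(\|o-\hat y\|^2+t^2\|a\|^2\big)=v^2t^2.\tag{2}$$

**Spherical case.** Write $M=\{o+u:u\in U,\ \|u\|=\rho\}$ with $\rho>0$. If $\dim U=1$, take both points of $M$. Otherwise put $a=P_U(o-x)$, $b=P_U(o-\hat y)$ and $A=\rho^2+\|o-\hat y\|^2$.

- If $a=vb=0$, take the lexicographically smallest point of $M$.
- If $a$ and $vb$ span a line with unit direction $e$, take $o\pm\rho e$.
- If $a$ and $vb$ are linearly independent, take $o+\rho(2ra-vb)/\|2ra-vb\|$ for the real roots $r$ of

$$(r^2-A)^2\|2ra-vb\|^2=4\rho^2\big(b^T(2ra-vb)\big)^2.\tag{3}$$

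Equations (2) and (3) have degree exactly four and six.

**Lemma 1.** Let $\varphi(y)=\|y-x\|^2-v\|y-\hat y\|$ and $\mathcal C=\mathcal C(M,x,\hat y,v)$. One of the following holds.

(a) Every local maximizer of $\varphi$ on $M$ belongs to $\mathcal C\cup\{\hat y\}$.

(b) $M$ is connected, $\varphi$ is constant on $M$, and $\mathcal C\neq\emptyset$.

Let $F$ be the number of pairs $(S,T)$ with $S\neq\emptyset$ and $|S|+|T|\le n+2$. For each such pair with $M_{S,T}\neq\emptyset$, collect the points of $\mathcal C(M_{S,T},x_{\min S},y_i,v)$ that lie in $\mathcal Y$. List them lexicographically and pad the list with copies of $y_i$, at least one, to length $6F+1$. Call its entries $\xi_{ij}(\theta,v)$. They are semialgebraic functions of $(x_1,\dots,x_K,v)$, obtained by linear algebra and by solving (2) or (3).

**Theorem 1 (Exact finite reformulation).** Suppose Assumption 1 holds and $\mathcal Y$ has complexity $m$. Then WRO-IMOP is equivalent to

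$$\begin{aligned}\min_{\theta\in\Theta,\ v\ge0,\ s}\quad&\epsilon v+\frac1N\sum_i s_i\\ \text{s.t.}\quad&l_K(\xi_{ij}(\theta,v),\theta)-v\|\xi_{ij}(\theta,v)-y_i\|\le s_i,\qquad i\in[N],\ j\in[6F+1].\end{aligned}\tag{4}$$

For each $\theta$, problems (4) and (SIP) have the same feasible pairs $(v,s)$. Moreover,

$$F\le\min\{2^{K+m},\,(K+m)^{n+2}\}.$$

*Proof.* The bound on $F$ counts nonempty subsets of size at most $n+2$ of a set of size $K+m$. Fix $\theta,v,i$. Since all $\xi_{ij}$ lie in $\mathcal Y$, it suffices to show that one of them maximizes $\psi(y)=l_K(y,\theta)-v\|y-y_i\|$ over $\mathcal Y$.

The *active pair* of a point consists of the indices $S$ of its nearest points $x_k$ and the indices $T$ of the $q_t$ that vanish there. Among the maximizers of $\psi$, choose $y^*$ whose active pair $(S,T)$ has the largest $|S|+|T|$. Put $M=M_{S,T}$ and $k_0=\min S$.

The set $M$ is defined by one equation for each $k\in S\setminus\{k_0\}$ and each $t\in T$. These form a consistent linear system in $(y,\|y\|^2)\in\mathbb R^{n+1}$, so at most $n+1$ of them imply the rest. Hence $M$, together with $x_{k_0}$, occurs in our enumeration.

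Let $\varphi(y)=\|y-x_{k_0}\|^2-v\|y-y_i\|$. Consider any $y\in\mathcal Y$ with active pair $(S,T)$. By continuity, all points of $M$ near $y$ have the same nearest points and the same signs of the $q_t$. They therefore lie in $\mathcal Y$, have active pair $(S,T)$, and satisfy $\psi=\varphi$. In particular, $y^*$ is a local maximizer of $\varphi$ on $M$. In case (a) of Lemma 1, it is on the list.

In case (b), let $Z\subseteq M$ be the set of maximizers of $\psi$ over $\mathcal Y$ with active pair $(S,T)$. The preceding paragraph shows that $Z$ is open in $M$. A limit of points of $Z$ is a maximizer whose active pair contains $(S,T)$, and hence equals $(S,T)$ by maximality. So $Z$ is also closed. Since $M$ is connected, $Z=M$, and the candidate is a maximizer. ∎

**Remark.** Some restriction on $\mathcal Y$ is necessary. Take $K=1$, $\epsilon=2$, and a Cantor subset $\mathcal Y$ of the unit circle. For a unit vector $x_1$, we have $\Phi=4$ exactly when $-x_1\in\mathcal Y$. Thus $\Phi$, as a function of $x_1$, is not the value of any finite semialgebraic program.

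Program (4) has polynomial size if $n$ is fixed or if $K+m$ is fixed. We next construct a program that stays small when both grow. For an integer $J\ge1$ and $j\in[J]$, define

$$\tau_j=\frac{2Rj^2}{J^2},\qquad c_j(r)=\frac{r^2}{2\tau_j}+\frac{\tau_j}2,\qquad H(\alpha,b)=\max_{y\in\mathcal Y}\{\alpha\|y\|^2+2b^Ty\}.$$

Note that $c_j(r)-r=(r-\tau_j)^2/(2\tau_j)\ge0$. Abbreviate $\gamma_j=v/(2\tau_j)$, and let $\Phi_J(\theta)$ be the value of

$$\begin{aligned}\min_{v\ge0,\ s,\ \pi}\quad&\epsilon v+\frac1N\sum_i s_i\\ \text{s.t.}\quad&\sum_k\pi_{i0k}\|y_i-x_k\|^2\le s_i,&&i\in[N],\\ &\sum_k\pi_{ijk}\|x_k\|^2+H\Big(1-\gamma_j,\ \gamma_jy_i-\sum_k\pi_{ijk}x_k\Big)-v\,c_j(\|y_i\|)\le s_i,&&i\in[N],\ j\in[J],\end{aligned}\tag{5}$$

where each vector $\pi_{ij}$ ranges over $\mathscr W_K$. The function $H$ is convex, so (5) is a convex program for fixed $\theta$. For a ball or a box it is a second-order cone program (Appendix A). Expanding squares shows that constraint $(i,j)$, for $j\ge1$, is equivalent to

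$$\sum_k\pi_{ijk}\|y-x_k\|^2\le s_i+v\,c_j(\|y-y_i\|)\qquad\forall y\in\mathcal Y.\tag{6}$$

To measure the effect of averaging over $k$, put $g_k(y)=\|y-x_k\|^2-\gamma\|y-\hat y\|^2$ and define

$$G(\gamma,\hat y)=\min_{\pi\in\mathscr W_K}\max_{y\in\mathcal Y}\sum_k\pi_kg_k(y)-\max_{y\in\mathcal Y}\min_kg_k(y),\qquad \Delta(\theta)=\sup_{\gamma\ge0,\ \hat y\in\mathcal Y}G(\gamma,\hat y).$$

Both quantities are nonnegative. Let $\omega(\theta)=\min_{\|e\|=1}\max_{k,k'}e^T(x_k-x_{k'})$ be the width of the sampled Pareto set.

**Lemma 2.** Under Assumption 1:

(a) If $\mathcal Y$ is convex and $\gamma\ge1$, then $G(\gamma,\hat y)=0$.

(b) If $\mathcal Y$ is a ball in $\mathbb R^n$, then $\Delta\le R\omega$.

(c) If $\mathcal Y=\prod_{t=1}^n[-a_t,a_t]$, then $\Delta\le(K-1)\max_t a_t^2$.

**Theorem 2 (Dimension-free reformulation).** Under Assumption 1, the following hold for every $\theta$, $\epsilon>0$ and $J\ge1$.

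(a) If $(v,s,\pi)$ is feasible in (5), then $(1+9/J^2)(v,s)$ is feasible in (SIP). Hence $\Phi\le(1+9/J^2)\Phi_J$.

(b) We have $\Phi_J\le\Phi+\Delta$. If $\mathcal Y$ is convex and $\Delta\le R^2/2$, then also $\Phi_J\le(1+64\Delta/R^2)\Phi$.

(c) If $\mathcal Y$ is a ball in $\mathbb R^n$ and $x_1(\theta),\dots,x_K(\theta)$ lie in an affine hyperplane, then

$$\Phi_J(\theta)\le\Phi(\theta)\le\Big(1+\frac9{J^2}\Big)\Phi_J(\theta).$$

*Proof.* (a) Fix $i$ and write $l(y)=l_K(y,\theta)$. The first constraint of (5) gives $0\le l(y_i)\le s_i$. Also $c_J(r)\le2R$ for $0\le r\le2R$. So (1), Jensen's inequality and (6) give

$$R^2\le\max_{y\in\mathcal Y}\Big\|y-\sum_k\pi_{iJk}x_k\Big\|^2\le s_i+2Rv.\tag{7}$$

Now fix $y\in\mathcal Y$ and put $r=\|y-y_i\|$.

*Case 1: $s_i+vr\ge vR/9$.* Since $r/\tau_1\in[0,J^2]$, some $j\in[J]$ satisfies $j(j-1)\le r/\tau_1\le j(j+1)$. Then $|r-\tau_j|\le j\tau_1$, so $c_j(r)-r\le\tau_1/2=R/J^2$. By (6),

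$$l(y)\le s_i+vr+vR/J^2\le(1+9/J^2)(s_i+vr).$$

*Case 2: $s_i+vr<vR/9$.* Here $v>0$, $r<R/9$ and $s_i<vR/9$. By (7), $v>9R/19>4R/9$. Thus $r<v$ and

$$4s_i<4vR/9-4vr<v^2-4vr\le(v-r)^2.$$

It follows that $2\sqrt{s_i}+r\le v$. The function $\sqrt l$ is a distance to a set and hence 1-Lipschitz. Therefore

$$l(y)\le(\sqrt{s_i}+r)^2=s_i+r(2\sqrt{s_i}+r)\le s_i+vr.$$

In both cases the scaled pair satisfies the constraint of (SIP) at $y$.

(b) Let $(v,s)$ be optimal in (SIP). Put all the mass of $\pi_{i0}$ on a point $x_k$ nearest to $y_i$. For $j\ge1$, let $\pi_{ij}$ attain the minimum in $G(\gamma_j,y_i)$. Since $c_j(r)\ge r$,

$$\sum_k\pi_{ijk}\|y-x_k\|^2\le s_i+v\,c_j(\|y-y_i\|)+G(\gamma_j,y_i)\qquad\forall y\in\mathcal Y.\tag{8}$$

Adding $\Delta$ to each $s_i$ therefore gives a feasible solution of (5).

Now suppose that $\mathcal Y$ is convex and $\Delta\le R^2/2$. Taking $\gamma=0$ in the definition of $\Delta$ and using (1) gives $\max_{\mathcal Y}l\ge R^2-\Delta$. Hence $s_i+2Rv\ge R^2/2$. We claim that $s_i+v^2/4\ge R^2/64$. This is clear if $v\ge R/4$, because $s_i\ge0$. Otherwise

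$$s_i\ge2R(R/4-v)\ge\tfrac14(R/4+v)(R/4-v)=R^2/64-v^2/4.$$

If $\gamma_j\ge1$, the last term of (8) vanishes by Lemma 2(a). If $\gamma_j<1$, then $\tau_j>v/2$, so $s_i+vc_j(r)\ge s_i+v^2/4\ge R^2/64$ for all $r$. In either case, multiplying $(v,s)$ by $1+64\Delta/R^2$ and keeping $\pi$ satisfies (6).

(c) Here $\omega=0$, so $\Delta=0$ by Lemma 2(b). Apply (a) and (b). ∎

**Remark.** The hyperplane condition holds for all $\theta$ if $K\le n$. It holds for all $\theta$ and all $K$ if $X(\theta)$ includes a nontrivial linear equality. Any minimizer of $\Phi_J$ then solves WRO-IMOP on a ball within the factor $1+9/J^2$. For a cube and $K-1\le n/2$, the additional factor in (b) is at most $1+64(K-1)/n$.

### 3.2 Algorithm and analysis of convergence

Since (5) is convex in all variables other than $\theta$, a global search is needed only over $\Theta$. An elementary covering suffices.

**Assumption 2.** The set $\Theta$ is compact and lies in a ball of radius $D$. Each map $x_k(\cdot)$ is $L$-Lipschitz, with $L>0$, and has norm at most $B$.

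The convergence analysis of [1] uses the same Lipschitz estimate, with $L=2\kappa/\lambda$ in its notation.

> **Algorithm 1.** Input: a tolerance $\delta>0$.
> 1. Set $J=\lceil(B+R)\sqrt{18/\delta}\,\rceil$ and $\varrho=\delta/(4(B+R)L)$.
> 2. Take a maximal $\varrho$-separated subset $\Theta_\varrho$ of $\Theta$.
> 3. Solve (5) for each $\theta\in\Theta_\varrho$.
> 4. Return a point $\widehat\theta\in\Theta_\varrho$ with the smallest value.

**Theorem 3 (Finite convergence).** Under Assumptions 1 and 2, Algorithm 1 solves at most $(1+8(B+R)LD/\delta)^{n_\theta}$ convex programs, and

$$\Phi(\widehat\theta)\le\min_\Theta\Phi+\delta+\sup_\Theta\Delta.$$

The last term is zero if the hypotheses of Theorem 2(c) hold for all $\theta$.

*Proof.* Comparing volumes gives $|\Theta_\varrho|\le(1+2D/\varrho)^{n_\theta}$. Each $\|y-x_k(\theta)\|^2$ is $2(B+R)L$-Lipschitz in $\theta$, and hence so is $\Phi$. By maximality of $\Theta_\varrho$, some $\theta'\in\Theta_\varrho$ has $\Phi(\theta')\le\min\Phi+\delta/2$.

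Theorem 2(a) and $\Phi\le(B+R)^2$ give $\Phi-\Phi_J\le9\Phi/J^2\le\delta/2$. With Theorem 2(b), we obtain

$$\Phi(\widehat\theta)\le\Phi_J(\widehat\theta)+\delta/2\le\Phi_J(\theta')+\delta/2\le\Phi(\theta')+\Delta(\theta')+\delta/2.\qquad∎$$

### 3.3 Complexity guarantees

We now ask whether any other method can do substantially better. Let $\mathcal Y$ be the unit ball. The *evaluation problem* takes rational $x_k$, $y_i$, $\epsilon$ and $\eta\in(0,1)$, of total bit length $\mathcal L$. It asks for a number within $\eta\Phi$ of $\Phi$.

We use two standard hypotheses [14, 15]. The exponential time hypothesis (ETH), with the sparsification lemma, excludes time $2^{o(d+n_c)}$ for 3-SAT with $d$ variables and $n_c$ clauses. Its strong version (SETH) excludes time $2^{(1-c)d}\operatorname{poly}(d,n_c)$ for CNF-SAT, for every $c>0$.

**Lemma 3.** Given a CNF formula with $d-1\ge1$ variables and $n_c$ clauses, one can construct in polynomial time an evaluation instance whose answer decides satisfiability. The instance has

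$$N=1,\quad\epsilon=1,\quad\|x_k\|\le2,\quad K\le n=O(d+n_c),\quad\eta^{-1/2}=O(d^22^d).$$

Its points $x_k$ solve (WP) at equally spaced weights, for two quadratic objectives with identity Hessians over a simplex.

**Theorem 4 (Optimal dependence on the accuracy).**

(a) For $K\le n$, the evaluation problem is solvable in time $\eta^{-1/2}\operatorname{poly}(\mathcal L)$.

(b) For $K\le n$, it is NP-hard. Under ETH it is not solvable in time $2^{o(K)}\operatorname{poly}(\mathcal L)$. Under SETH it is not solvable in time $\eta^{-1/2+c}\operatorname{poly}(\mathcal L)$ for any $c\in(0,1/2)$.

(c) For unrestricted $K$, it is not solvable in time $\operatorname{poly}(\mathcal L,1/\eta)$ unless $\mathrm P=\mathrm{NP}$.

*Proof.* (a) Take $J=\lceil\sqrt{18/\eta}\,\rceil$. Theorem 2(c) gives $0\le\Phi-\Phi_J\le\eta\Phi/2$. By (7) and $s_i\ge0$, we have $\Phi_J\ge\min\{1,\epsilon/2\}$. It thus suffices to find $\Phi_J$ within the additive error $\frac\eta2\min\{1,\epsilon/2\}$.

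A convex function on Euclidean space, given by an approximate evaluation oracle, can be minimized over a rational simplex in oracle time polynomial in the encoding length of the data and the accuracy [16, Theorem 4.3.13]. We apply this twice.

For fixed $v$, program (5) splits into $N(J+1)$ convex minimizations over $\mathscr W_K$. Their objectives are explicit, because $H(\alpha,b)=\max_{0\le t\le1}(\alpha t^2+2\|b\|t)$. So the optimal value for fixed $v$ can be approximated in time $J$ times a polynomial in $\mathcal L$ and the bit lengths of $v$ and the accuracy.

This value is convex in $v$. It is at least $\epsilon v$, while $\Phi_J\le\Phi\le2+2\max_k\|x_k\|^2$. Hence we may restrict $v$ to $[0,(2+2\max_k\|x_k\|^2)/\epsilon]$, and $\operatorname{poly}(\mathcal L)$ evaluations suffice.

(b) Lemma 3 gives NP-hardness. The two stated running times would decide satisfiability in time $2^{o(d+n_c)}$ and $2^{(1-2c)d}\operatorname{poly}(d,n_c)$, respectively.

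(c) We reduce from not-all-equal 3-SAT with $n\ge3$ variables and three distinct variables per clause, which is NP-complete [17]. Let the vectors $a_k$ be the coordinate vectors and the signed incidence vectors of the clauses. Put $\mu=\min_{\|y\|=1}\max_k|a_k^Ty|$, so that $\mu\le1$.

A valid assignment gives $\mu\le n^{-1/2}$. Suppose there is none, and let $y$ satisfy $\max_k|a_k^Ty|\le1$. The signs of $y$ violate some clause, so three coordinates have absolute values summing to at most $1$. Hence $\|y\|^2\le n-2$. This gives $\mu\ge(n-2)^{-1/2}\ge n^{-1/2}+n^{-3/2}$.

Take the points $\pm\zeta a_k$ with $\zeta=1/(3n^2)$, and let $\epsilon=2$. Then $\Phi=\max_{\mathcal Y}l_K$, and

$$0\le l_K(y)-\|y\|^2+2\zeta\max_k|a_k^Ty|\le3\zeta^2.$$

So $\Phi\in[1-2\zeta\mu,\ 1-2\zeta\mu+3\zeta^2]$. The two cases are separated by at least $\zeta n^{-3/2}$, which an inverse polynomial $\eta$ detects. ∎

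**Remark.** By (b), the exponential dependence on $K$ in Theorem 1 is inherent in high-accuracy evaluation. Likewise, no method running in time $J\operatorname{poly}(\mathcal L)$ can improve the exponent $2$ in Theorem 2(c). Part (c) shows that a geometric hypothesis such as the hyperplane condition is needed for a fully polynomial guarantee. These conclusions are conditional on the stated hypotheses.

## 4 Examples

We record what the theorems give for the two test problems of [1]. The choice of a ball as support is ours, and we report no numerical experiments.

### 4.1 A multiobjective quadratic program

The synthetic problem of [1] has $n=2$ and $K=6$, and its Pareto points need not be collinear. For a disc, Theorem 1 applies with $m=1$ and $F=97$. It gives an exact formulation with at most $583$ constraints per observation.

### 4.2 Portfolio selection

Portfolios satisfy $\sum_t x_t=1$, so the hyperplane condition holds for every $K$. A positive definite covariance matrix and positive weights make the solutions of (WP) unique. With $J=30$, Theorem 2(c) determines the worst-case loss within one percent at every radius. For the $20$ observations used in [1], program (5) has $600$ cone constraints, however many assets and weights are used.

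## 5 Conclusions

The semi-infinite reformulation of WRO-IMOP can be replaced by an exact finite one on supports built from balls and halfspaces. On a ball, with the sampled Pareto points in a hyperplane, $O(\eta^{-1/2})$ cone constraints per observation give relative error $\eta$. The resulting dependence of the running time on $\eta$ has the optimal exponent under SETH. We have not determined the best dependence on $n_\theta$ in the outer minimization.

## Appendix A: Omitted mathematical reformulations

For the ball of radius $R$, the inequality $H(\alpha,b)\le t$ holds if and only if there are $\sigma,\beta\ge0$ with

$$\alpha+\sigma\ge0,\qquad\|b\|^2\le\sigma\beta,\qquad(\alpha+\sigma)R^2+\beta\le t.$$

Sufficiency follows from $2b^Ty\le\sigma\|y\|^2+\beta$.

For necessity, take $\sigma=\max\{-\alpha,\|b\|/R\}$. If $\sigma>0$, put $\beta=\|b\|^2/\sigma$ and $y=b/\sigma\in\mathcal Y$. Either $\alpha+\sigma=0$ or $\|y\|=R$, so $\alpha\|y\|^2+2b^Ty=(\alpha+\sigma)R^2+\beta$. If $\sigma=0$, then $b=0$ and $\alpha\ge0$, and we take $\beta=0$.

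Each constraint of (5) involving $H$ thus needs one rotated second-order cone. For a box, $H$ is a sum of $n$ one-dimensional functions of the same form.

## Appendix B: Omitted proofs

### B.1 Proof of Lemma 1

Consider a local maximizer $y=o+u\neq\hat y$, and put $r=\|y-\hat y\|>0$.

*Affine case.* Here $r^2=\|o-\hat y\|^2+\|u\|^2$. Up to a constant, $\varphi=\|u\|^2+2a^Tu-vr$.

If $a=0$, this is a strictly convex function of $r$. At any $u\ne0$, small moves can both increase and decrease $r$, so a local maximizer has $u=0$. If $a\ne0$, stationarity gives $(2-v/r)u=-2a$. Thus $u=ta$ with $2(t+1)r=vt$, and squaring gives (2).

*Spherical case.* The case $\dim U=1$ is immediate. Let $\dim U\ge2$, so that $M$ is connected. On $M$ we have $r^2=A+2b^Tu$, and $\varphi$ agrees up to a constant with the convex function

$$u\mapsto2a^Tu-v\sqrt{A+2b^Tu}.$$

If $a=vb=0$, then (b) holds. If $a$ and $vb$ span the line $\mathbb Re$, the function depends only on $e^Tu$. In that variable it is strictly convex, or affine and nonconstant. So it has no local maximum with $|e^Tu|<\rho$.

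If $a$ and $vb$ are independent, the gradient $g=2a-vb/r$ is nonzero. The Lagrange condition gives $u=\pm\rho g/\|g\|$. With the minus sign, $g^T(u'-u)>0$ for every other point $o+u'$ of $M$. By convexity $y$ is then a strict minimizer on $M$, which is impossible because $M$ has no isolated points. So the sign is positive. Substituting into $r^2-A=2b^Tu$ and squaring gives (3). ∎

### B.2 Proof of Lemma 2

For $\gamma\ge1$ each $g_k$ is concave, and (a) is the minimax theorem on the compact convex sets $\mathscr W_K$ and $\mathcal Y$.

For (b) and (c) it remains to treat $0\le\gamma<1$. The functions

$$\bar g_k(y)=g_k(y)+(1-\gamma)(R^2-\|y\|^2)$$

are affine, have gradients $2(\gamma\hat y-x_k)$, and dominate $g_k$ on $\mathcal Y$. Let $\bar y$ maximize $\bar g=\min_k\bar g_k$ over $\mathcal Y$. The minimax theorem for the $\bar g_k$ gives $\min_\pi\max_y\sum_k\pi_kg_k(y)\le\bar g(\bar y)$. Consequently,

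$$G(\gamma,\hat y)\le\bar g(\bar y)-\bar g(y)+R^2-\|y\|^2\qquad\forall y\in\mathcal Y.\tag{9}$$

(b) If $\|\bar y\|=R$, take $y=\bar y$ in (9). Otherwise choose a unit vector $e$ and a number $\beta$ with $|e^Tx_k-\beta|\le\omega/2$ for all $k$. Then

$$\bar g(\bar y+te)\ge\bar g(\bar y)+2t(\gamma e^T\hat y-\beta)-|t|\omega.$$

The line $\bar y+te$ meets the boundary sphere at $t=t_+$ and $t=-t_-$, where $t_\pm>0$ and $t_++t_-\le2R$. Choose $t$ randomly from these two values with mean zero. Then $\mathbb E|t|=2t_+t_-/(t_++t_-)\le R$. Taking expectations in (9) gives $G\le R\omega$.

(c) Consider the polytope of points $y\in\mathcal Y$ with $(x_k-x_1)^T(y-\bar y)=0$ for $k=2,\dots,K$. On it the differences $\bar g_k-\bar g_1$ are constant, so $\bar g$ is affine. Some vertex $y$ therefore has $\bar g(y)\ge\bar g(\bar y)$. At most $K-1$ coordinates of a vertex lie strictly between their bounds. Since $R^2=\sum_ta_t^2$, inequality (9) gives the claim. ∎

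### B.3 Proof of Lemma 3

Number the variables $2,\dots,d$, and add a variable $1$ that occurs in no clause. We may assume that each clause is nonempty and contains each variable at most once.

**Step 1: a concave piecewise affine function.** For $z=(z_0,\dots,z_d)$ put $z_{d+1}=0$. For $j\in[d]$ put $h_j=2^{-j-2}$. Define the affine functions

$$A_j^\pm=h_j+z_{j+1}\pm z_j,\qquad\rho=1+z_1,\qquad\sigma=\tfrac54-z_0,$$

$$E=\sigma-1-2z_1-\sum_{j=1}^d(h_j^2+2h_jz_{j+1}).$$

Since $A_j^+A_j^-=(h_j+z_{j+1})^2-z_j^2$, telescoping gives

$$\sigma-\rho^2=E+\sum_{j=1}^dA_j^+A_j^-.\tag{10}$$

Associate $A_j^+$ and $A_j^-$ with the positive and negative literals of variable $j$. Consider the inequalities

$$A_j^\pm\ge0\quad(j\in[d]),\qquad E\ge0,\qquad\sum_{\text{literals of the clause}}A\ge2h_d\quad(\text{each clause}).$$

Write them as $\chi_t(z)\le0$ for $t\in[2d+n_c+1]$, where $\chi_t$ is the right side minus the left side. Put $\chi_0=0$ and define

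$$\nu=\max_{t\ge0}\chi_t,\qquad\phi=\rho-(4d+4)\nu,\qquad\Gamma_0=4h_d^2/d^2.$$

*Claim A. If the formula is satisfiable, there are two points in the unit ball at which $\phi=\rho=\sqrt\sigma$, and their values of $\rho$ average to $1$.*

Fix a satisfying assignment. For $j=d,\dots,1$, set $z_j=\pm(h_j+z_{j+1})$, with the plus sign when variable $j$ is true. Induction gives $|z_{j+1}|\le h_j-h_d$ and $|z_j|\le2h_j$. Each false literal has $A=0$, and each true literal has $A\ge2h_d$.

Set $z_0=5/4-\rho^2$. Then $E=0$ by (10), so $\nu=0$ and $\phi=\rho=\sqrt\sigma$. Since $\rho\in[3/4,5/4]$, we have $\|z\|^2\le(11/16)^2+1/12<1$. The two values of variable $1$ give opposite values of $z_1$. This proves the claim.

*Claim B. If the formula is unsatisfiable, then $\phi\le\sqrt\sigma-\Gamma_0/4$ on the unit ball.*

On the unit ball $-\nu\le A_j^\pm\le2$, so each product $A_j^+A_j^-$ is at least $-2\nu$.

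Suppose first that $\nu\le2h_d$. Declare variable $j$ true when $z_j\ge0$, so that its false literal has the smaller value of $A_j^\pm$. Some clause has only false literals. Hence some $j$ has $\min(A_j^+,A_j^-)\ge(2h_d-\nu)/d$. For this $j$ the product is at least $\Gamma_0-2\nu$, so the sum of all products is at least $\Gamma_0-2d\nu$.

If instead $\nu>2h_d$, then $\nu\ge\Gamma_0$, and the sum is at least $-2d\nu\ge\Gamma_0-(2d+1)\nu$.

In both cases, (10) and $E\ge-\nu$ give $\sigma-\rho^2\ge\Gamma_0-(2d+2)\nu$. Dividing by $\sqrt\sigma+\rho\in[1/2,4]$ yields $\sqrt\sigma-\rho\ge\Gamma_0/4-(4d+4)\nu$. This proves the claim.

**Step 2: realizing $\phi$ by squared distances.** Put $\bar v=1/(32(d+1)^2)$ and $\Gamma=\bar v\Gamma_0/4$. The absolute values of the coefficients of each $\chi_t$, including its constant term, sum to at most $2d+1$. We can therefore write

$$\bar v\big(\rho-(4d+4)\chi_t\big)=a_t-2b_t^Tz,\qquad|a_t|\le\tfrac14,\quad\|b_t\|\le\tfrac18.$$

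Let $K=2(2d+n_c+2)$ and work in $\mathbb R^n=\mathbb R^{d+1}\times\mathbb R\times\mathbb R^K$. Take the $K$ points $(b_t,\pm\beta_t,0)$, where $\beta_t=(1+a_t-\|b_t\|^2)^{1/2}$. For $y=(z,u,u')$, their loss is

$$l_K(y)=\|y\|^2+1+\min_t\{a_t-2b_t^Tz-2\beta_t|u|\}\le\|y\|^2+1+\bar v\phi(z),\tag{11}$$

with equality if $u=0$.

Let $\epsilon=1$. Let the single observation $y_1$ have $z_0=1/2$ and all other coordinates zero. For $y$ in the unit ball, $r=\|y-y_1\|$ satisfies $r^2=\sigma-(1-\|y\|^2)$. Since $\sigma\ge1/4$, this gives $\sqrt\sigma\le r+2(1-\|y\|^2)$.

If the formula is unsatisfiable, Claim B, (11) and $2\bar v\le1$ give $l_K(y)\le2+\bar vr-\Gamma$. Every admissible distribution has $\mathbb Er\le1$, so $\Phi\le2+\bar v-\Gamma$.

If it is satisfiable, extend the two points of Claim A to unit vectors $(z,0,u')$. At each of them $r=\rho$ and $l_K=2+\bar v\rho$. The uniform distribution on these two vectors has $\mathbb Er=1$, so $\Phi\ge2+\bar v$.

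**Step 3: rational data.** Let $\zeta=\Gamma/48$. Round each $\beta_t$ to a rational number within $\zeta$. Replace the last block of the $k$-th point by $\zeta$ times the $k$-th coordinate vector. Call the resulting points $x_k$. They have polynomial bit length and norm at most $2$.

Each point has moved by at most $2\zeta$. So the loss, and hence $\Phi$, has changed by at most $12\zeta=\Gamma/4$. The two cases remain separated by $\Gamma/2$. Since $\Phi\le9$, accuracy $\eta=\Gamma/40$ distinguishes them. Finally,

$$\Gamma=\frac{4^{-d-2}}{32d^2(d+1)^2},\qquad\text{so}\qquad\eta^{-1/2}=O(d^22^d).$$

**Step 4: a decision model with two objectives.** The set $X=\operatorname{conv}\{x_k\}$ is a simplex. Its barycentric coordinates $\pi_j(x)$ are the last $K$ coordinates of $x$ divided by $\zeta$. Put $t_k=(k-1)/(K-1)$ and $w_k=(t_k,1-t_k)$, and define

$$f_1(x)=\tfrac12\|x\|^2+9K^2\sum_j(1-t_j)^2\pi_j(x),\qquad f_2(x)=\tfrac12\|x\|^2+9K^2\sum_jt_j^2\pi_j(x).$$

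On $X$, the function $w_k^T\mathbf f$ equals $\frac12\|x\|^2+9K^2\sum_j(t_j-t_k)^2\pi_j(x)$ plus a constant. The first term is 2-Lipschitz on $X$, and $\|x-x_k\|\le4(1-\pi_k(x))$. Hence

$$w_k^T\mathbf f(x)-w_k^T\mathbf f(x_k)\ge(9-8)(1-\pi_k(x)).$$

So $x_k$ is the unique solution of (WP). ∎
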